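\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Agreeing on Decisions with Polylogarithmic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Bayesian parties see different features of the same instance and must choose among finitely many actions. They $\eps$-agree if each believes that the other's recommendation is within $\eps$ of optimal. Exchanging recommendations is known to produce agreement after $O(1/\eps)$ rounds. We show that $O(\log^2(1/\eps))$ bits suffice, for every prior, every utility function, and every fixed number of actions and failure probability. The number of rounds does not depend on $\eps$, and one of the parties only ever says yes or no. Aaronson \cite{aaronson} asked whether there are instances on which every agreement protocol needs communication polynomial in $1/\eps$. Our result answers this question in the negative for decisions among a fixed set of actions, including multiclass classification.

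The protocol has one party occasionally accept a proposal that they do not prefer, which moves the other party's posterior in a controlled direction. We find the directions by a cutting plane method, and a martingale argument shows that at every step either the method makes progress or agreement is already available. The result is information theoretic, and its constant grows very quickly with the number of actions.
\end{abstract}

\tableofcontents
\clearpage

\section{Introduction}

Consider a fraud analyst who works with a predictive model to decide whether a flagged payment should be approved, held, or declined. The model sees a long history of transactions. The analyst has spoken with the customer. Neither can hand their evidence to the other, and they will sometimes favor different actions. We would like them to talk until each is willing to endorse the other's recommendation, up to a loss of $\eps$ in expected utility. How long must this conversation be? There are two things we might hope for:
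\begin{enumerate}
\item The cost should grow slowly as $\eps$ shrinks. Once utilities are scaled to $[0,1]$, a rare and expensive mistake sets the scale, and differences that matter in ordinary cases become very small numbers. A bound polynomial in $1/\eps$ is then a weak guarantee.
\item The guarantee should hold for every prior. The two parties are looking at the same instance, so their observations may be correlated in complicated ways.
\end{enumerate}

Aaronson \cite{aaronson} showed that two Bayesians can agree on a bounded expectation with $O(1/\eps^2)$ bits under any prior. He asked whether there is an instance on which every protocol needs a number of bits polynomial in $1/\eps$ \cite[Section 3.2, question (3)]{aaronson}. The same question arises for agreement on actions. There, the best published bound we know of is $O(1/\eps)$, due to Collina, Goel, Gupta and Roth \cite{cggr}.

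In this paper we answer the question for actions. For any fixed number of actions, communication polylogarithmic in $1/\eps$ is enough under every prior.

\subsection{Our Model and Results}

We call the two parties the \emph{model} and the \emph{human}. They share a prior over their observations and an unknown outcome, and they share a utility function over $k$ actions. They exchange messages according to a protocol, possibly using private randomness, and update by Bayes' rule. At the end, each recommends an action that maximizes their posterior expected utility.

\begin{definition}[Informal, see Definition \ref{def:agree}]
A protocol reaches $(\eps,\delta)$-agreement if, with probability at least $1-\delta$, each party's recommendation is within $\eps$ of optimal under the other party's posterior.
\end{definition}

Both posteriors condition on the whole conversation. This is the source of the difficulty: a message that resolves one disagreement also carries information, and the information can create another.

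\paragraph{Polylogarithmic Agreement.} Our main result is the following.

\begin{theorem}[Informal, see Theorem \ref{thm:main}]
Fix $k$ and $\delta$. For every prior and utility function, there is a protocol that reaches $(\eps,\delta)$-agreement in $O(1)$ rounds, in which the model sends $O(\log^2(1/\eps))$ bits and the human sends $O(1)$ bits.
\end{theorem}

The hidden constants depend only on $k$ and $\delta$. They do not depend on the prior, the utilities, or the sizes of the observation and outcome spaces. Our bound on them is a tower of exponentials of height $O(k^2)$, so the theorem is a statement about the dependence on $\eps$ and does not give a practical procedure.

\paragraph{Agreeing on Rankings.} The same bound lets the parties agree on the signs of any fixed number of expectations at once, apart from those that both consider to be within $\eps$ of zero (Corollary \ref{cor:signs}). In particular, they can agree on a ranking of all of the actions, up to near ties.

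\paragraph{Exchanging Best Responses.} The improvement requires a change of protocol. If the parties simply announce their recommendations, a standard example shows that $\Omega(1/\eps)$ rounds can be needed (Theorem \ref{thm:slow}).

\paragraph{Techniques.} In each round the model sends a proposal, and the human accepts or rejects it. Mostly, the human accepts when their observation lies in a set on which they prefer one particular action $j$. With small probability they also accept on certain other observations, which we call \emph{reserves}. The model cannot tell why the human accepted, so the reserves move its posterior. We want to move it into the region where $j$ is optimal.

Whether a collection of reserves is strong enough is a question about a linear program. When the collection is too weak, we hope to find a new reserve that cuts off the centroid of the dual polytope, which can happen only $O(\log(1/\eps))$ times. The obstacle is an intermediate regime, in which the model's remaining private information is too large to overcome but the human's preference is too weak to give a cut. Our main technical lemma (Lemma \ref{lem:separate}) escapes this regime for all pairs of actions at once, at a cost that does not depend on $\eps$.

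\subsection{Related Work}

\paragraph{Agreement on Expectations.} Aumann \cite{aumann} proved that commonly known posteriors must be equal, and Geanakoplos and Polemarchakis \cite{gp} showed that exchanging posteriors leads to agreement in finite state spaces. Aaronson \cite{aaronson} gave the bound $O(1/(\delta\eps^2))$, which is independent of the state space. He also showed that deliberately adding noise can shorten the conversation on a particular family of instances. Our protocol uses noise for the same purpose, on arbitrary instances.

\paragraph{Agreement on Actions.} Qualitative agreement theorems for decisions go back to Cave \cite{cave}, Sebenius and Geanakoplos \cite{sg}, and Bacharach \cite{bacharach}. Collina et al.\ \cite{cggr} give the agreement condition that we use, and show that exchanging best responses achieves it in $O(1/(\eps\delta))$ rounds. Their theorem is stronger than ours in several respects. It needs only calibration in place of Bayesian rationality, it is computationally efficient, and its number of rounds is independent of $k$. Ours improves the dependence on $\eps$ exponentially for Bayesians.

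\paragraph{Information Aggregation.} A separate question is whether the parties reach a decision as good as the one they would reach by pooling their observations. This requires assumptions or a restricted benchmark \cite{ks,fnw,collab}. Bedaywi, Emmons, Haghtalab and Russell \cite{behr} use cut norms and weak regularity to compute protocols with high utility whenever short ones exist. Shi et al.\ \cite{shi} show that communicating probabilities can give better decisions than communicating actions. We ask only for agreement, and our parties do at least as well as they would have alone.

\paragraph{Tools.} Bounding the number of belief revisions by a squared error potential is the argument of \cite{aaronson}, also used in \cite{cggr}. We combine it with a pigeonhole over rapidly growing scales, as in the strong regularity lemma \cite{afks}. Lemma \ref{lem:factor} is a finite form of the factorization theorems of Nikishin \cite{nikishin} and Maurey \cite{maurey}, and we include a proof. Our outer loop is the center of gravity method of Levin \cite{levin} and Newman \cite{newman}.

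\section{Preliminaries}

The model observes $x\in X$ and the human observes $y\in Y$, where $X$ and $Y$ are finite. The pair $(x,y)$ is drawn from a commonly known prior $P$. The actions are $[k]=\{1,\dots,k\}$, with $k\ge2$. We write $U_j(x,y)\in[0,1]$ for the expected utility of action $j$ given both observations. The outcome enters only through these numbers, so we call $(P,U)$ an \emph{instance}. In classification, for example, $U_j(x,y)$ is the conditional probability of label $j$.

\subsection{Agreement Protocols}

A protocol may depend on the instance. The parties take turns sending messages, and each message is a function of the sender's observation, the sender's private coins, and the transcript so far. The transcript determines when the protocol stops. A party's \emph{recommendation} is the action with the highest expected utility given their observation and the final transcript, with ties broken toward the smaller index.

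\begin{definition}[Agreement, following \cite{cggr}]\label{def:agree}
The parties \emph{$\eps$-agree} if, under each party's posterior, the expected utility of the other party's recommendation is at least that of their own minus $\eps$. A protocol reaches \emph{$(\eps,\delta)$-agreement} if they $\eps$-agree at its end with probability at least $1-\delta$, over the prior and the coins.
\end{definition}

\subsection{Transcripts as Weights}

For a real matrix $G$ indexed by $X\times Y$ and functions $a:X\to\R$ and $b:Y\to\R$, we write
\[
G(a,b)=\sum_{x,y}a(x)b(y)G(x,y).
\]
Sets and points stand for their indicator functions. We abbreviate $P(x)=P(x,Y)$, and $P(S)=P(S,Y)$ for $S\subseteq X$. For actions $j\ne l$ we let
\[
f_{jl}=U_j-U_l,\qquad M_{jl}(x,y)=P(x,y)f_{jl}(x,y).
\]
Note that $|M_{jl}|\le P$ entrywise.

Given $(x,y)$, the probability of a fixed transcript has the form $a(x)b(y)$, where $a$ and $b$ collect the probabilities of the model's and the human's messages. After this transcript, the distribution of $(x,y)$ is proportional to $a(x)b(y)P(x,y)$, and $U$ is unchanged. The two parties' \emph{margins} for action $j$ over action $l$ are
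\[
\frac{M_{jl}(x,b)}{P(x,b)}\quad\text{for the model},\qquad\qquad \frac{M_{jl}(a,y)}{P(a,y)}\quad\text{for the human}.
\]
The margins determine the recommendations and whether the parties $\eps$-agree.

\begin{definition}[Agreeing Pair]
Let $a$ and $b$ be nonnegative with $P(a,b)>0$. The pair $(a,b)$ is \emph{$(\eps,\delta)$-agreeing} if the margins above give $\eps$-agreement with probability at least $1-\delta$ when $(x,y)$ is drawn in proportion to $a(x)b(y)P(x,y)$.
\end{definition}

This property is unaffected if we multiply $a$ or $b$ by a positive constant.

\subsection{Convex Bodies}

We use two classical facts about centroids.

\begin{theorem}[\cite{bf,grunbaum}]\label{thm:centroid}
Let $\Theta\subset\R^d$ be compact and convex with nonempty interior, and let $\theta^*$ be its centroid.
\begin{enumerate}
\item If a linear function $\phi$ is nonnegative on $\Theta$, then $\phi(\theta^*)\ge\frac1{d+1}\max_\Theta\phi$.
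\item Every halfspace that contains $\theta^*$ contains at least a $1/e$ fraction of the volume of $\Theta$.
\end{enumerate}
\end{theorem}

\section{Agreement on Finitely Many Actions}\label{sec:main}

In this section we prove our main theorem, using one lemma whose proof is given in Section \ref{sec:separate}.

\begin{theorem}\label{thm:main}
For every $k\ge2$ and $\delta\in(0,1)$ there is a constant $C=C(k,\delta)$ with the following property. For every instance with $k$ actions and every $\eps\in(0,1/2]$, some protocol reaches $(\eps,\delta)$-agreement in at most $C$ rounds. In each round, the model sends at most $C\log^2(1/\eps)$ bits and the human replies with one bit.
\end{theorem}

\begin{corollary}\label{cor:signs}
Fix $d$ and $\delta$. For every prior and all $f_1,\dots,f_d:X\times Y\to[-1,1]$, there is a protocol using $O(\log^2(1/\eps))$ bits after which the following holds with probability at least $1-\delta$. For every $i$, the two posterior expectations of $f_i$ are both positive, both nonpositive, or both in $[-\eps,\eps]$.
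\end{corollary}
\begin{proof}
Use the actions $s\in\{0,1\}^d$ in lexicographic order, with $U_s=\frac12+\frac1{2d}\sum_is_if_i$. A party's recommendation has $s_i=1$ exactly when their expectation of $f_i$ is positive. Their loss from the other party's recommendation is $\frac1{2d}$ times the sum of the absolute values of their expectations, over the coordinates where the recommendations differ. Now apply Theorem \ref{thm:main} with tolerance $\eps/(2d)$.
\end{proof}

\begin{remark}
More information cannot lower the expected utility of a Bayesian's recommendation. So each party's final recommendation is at least as good in expectation as their initial one. Since the theorem holds for every prior, its protocol can also be run after any other protocol, adding agreement without losing the utility already gained.
\end{remark}

We first describe the plan of the proof. We look for a single agreeing pair $(a,b)$ in which the model's message may be very unlikely, but the human's reply has constant probability given that message. Many such pairs can then be packed into one round.

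To find one, we maintain a shrinking set $S$ of the model's observations, together with reserves that work for every $x\in S$. For each $j\ne l$, the reserves can raise the model's margin for $j$ over $l$ by roughly some amount $\sigma_{jl}$. At each step we find a set $B$ on which the human recommends a single action $j$, such that one of two things happens:
\begin{enumerate}
\item For some $l$, the human's average margin on $B$ is much larger than $\sigma_{jl}$. Then $B$ gives a new and stronger reserve, once we shrink $S$ by a factor polynomial in $\eps$.
\item For every $l$, what the model privately knows about the margin on $B$ is much smaller than $\sigma_{jl}$. Then the reserves outweigh it, and we have an agreeing pair.
\end{enumerate}
The first case can occur only $O(\log(1/\eps))$ times, and each occurrence costs $O(\log(1/\eps))$ bits.

The following lemma supplies the two cases. The functions in it need not be bounded by any fixed constant, which lets us apply it to $f_{jl}/\sigma_{jl}$.

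\begin{lemma}[Separation]\label{lem:separate}
For every integer $n\ge1$ and every $H\ge1$ there is $\beta_*=\beta_*(n,H)\in(0,1]$ with the following property. For every prior $P$ and all $f_1,\dots,f_n:X\times Y\to\R$, there are $a:X\to[\beta_*,1]$, a number $\hat\beta\ge\beta_*$, and a set $\hat B\subseteq Y$ of observations of positive probability such that
\[
P(a,\hat B)\ge\hat\beta\,P(a,Y).
\]
Moreover, writing $w_i(y)=\sum_xa(x)P(x,y)f_i(x,y)/P(a,y)$, every $i\in[n]$ satisfies at least one of these conditions:
\begin{itemize}
\item It is \emph{large}: $|w_i(y)|\ge H$ for all $y\in\hat B$.
\item It is \emph{settled}: for all $B\subseteq\hat B$,
\[
\sum_xa(x)\Bigl|\sum_{y\in B}P(x,y)\bigl(f_i(x,y)-w_i(y)\bigr)\Bigr|\le\frac{\hat\beta^2}{H}\,P(a,Y).
\]
\end{itemize}
\end{lemma}

In words, a coordinate is settled if, on learning that $y\in B$, the model's estimate is very close to its expectation of the human's estimate. For the rest of the section we fix
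\[
\kappa=\frac\delta8,\qquad H=\frac{2k^4}{\kappa^2},\qquad \eps_0=\frac{\kappa\eps}{2k^2H},\qquad \beta_*=\beta_*\bigl(k(k-1),H\bigr),\qquad D=\frac k{\beta_*}.
\]
Of these, only $\eps_0$ depends on $\eps$.

\subsection{Reserves}

Throughout, $S\subseteq X$ is a nonempty set with $P(x)>0$ for all $x\in S$. Vectors associated with an action $j$ lie in $\R^{k-1}$ and are indexed by the actions $l\ne j$.

\begin{definition}[Reserve]
A \emph{reserve} for action $j$ on $S$ is a pair $(b,z)$, with $b:Y\to[0,D]$ and $z\in\R^{k-1}$, such that for all $x\in S$ and $l\ne j$,
\[
P(x,b)\le P(x)\qquad\text{and}\qquad M_{jl}(x,b)\ge z_lP(x).
\]
\end{definition}

A reserve on $S$ remains a reserve on every nonempty subset of $S$. The pair $(0,0)$ is a reserve, and so is any convex combination of reserves for the same action. Every reserve has $z_l\le1$ for all $l$, because $M_{jl}(x,b)\le P(x,b)\le P(x)$.

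Given a finite list of reserves for action $j$, we define
\[
\Theta_j=\Bigl\{\theta\in\R_{\ge0}^{k-1}\ :\ \eps_0\textstyle\sum_l\theta_l\le1,\ \text{ and }\langle\theta,z\rangle\le1\text{ for every listed }(b,z)\Bigr\},
\qquad
\sigma_{jl}=\frac1{\max_{\theta\in\Theta_j}\theta_l}.
\]
The polytope $\Theta_j$ contains the simplex $\{\theta\ge0:\sum_l\theta_l\le1\}$ and is contained in $1/\eps_0$ times that simplex. The next lemma says that the numbers $\sigma_{jl}$ measure the strength of the list.

\begin{lemma}\label{lem:dual}
There is a reserve $(\bar b,\bar z)$ for action $j$ on $S$ with $\bar z_l\ge\sigma_{jl}/k-\eps_0$ for all $l\ne j$.
\end{lemma}
\begin{proof}
Let the list be $(b^1,z^1),(b^2,z^2),\dots$, and fix $l$. The linear program $\max_{\theta\in\Theta_j}\theta_l$ has value $1/\sigma_{jl}$. By duality there are $\omega_0,\omega_1,\ldots\ge0$ with sum $1/\sigma_{jl}$ such that
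\[
\omega_0\eps_0\one+\sum_{m\ge1}\omega_mz^m\ge\mathbf e_l
\]
coordinatewise, where $\mathbf e_l$ is the $l$th unit vector. Combine the listed reserves with weights $\sigma_{jl}\omega_m$, and give the remaining weight $\sigma_{jl}\omega_0$ to $(0,0)$. The result is a reserve whose vector is at least $\sigma_{jl}\mathbf e_l-\eps_0\one$. The average of these $k-1$ reserves has the required property.
\end{proof}

\subsection{One Step of the Construction}\label{sec:step}

Suppose that we have a set $S$ and, for every action, a list of reserves on $S$. Apply Lemma \ref{lem:separate} to the prior conditioned on $x\in S$ and to the $k(k-1)$ functions $f_{jl}/\sigma_{jl}$. Extend the resulting $a$ by zero outside $S$. The conclusions of the lemma are invariant under rescaling $P$, so they hold as written for the original prior.

Split $\hat B$ according to the human's recommendation under $a$. Let $B$ be the part with the largest value of $P(a,B)$, and let $j$ be its action. Then
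\[
\beta:=\frac{P(a,B)}{P(a,Y)}\ge\frac{\hat\beta}k\ge\frac1D.
\]
For $l\ne j$, abbreviate $\sigma_l=\sigma_{jl}$ and let
\[
w_l(y)=\frac{M_{jl}(a,y)}{P(a,y)},\qquad d_l(x)=\sum_{y\in B}P(x,y)\bigl(f_{jl}(x,y)-w_l(y)\bigr).
\]
Since the human recommends $j$ on $B$, we have $w_l\ge0$ on $B$ for every $l$. We call the step a \emph{cutting step} if
\[
M_{jl}(a,B)\ge H\sigma_lP(a,B)\qquad\text{for some }l\ne j,
\]
and a \emph{final step} otherwise.

\begin{lemma}\label{lem:cut}
In a cutting step, there is a set $S'\subseteq S$ with
\[
P(S')\ge\frac{(\eps_0/3)^k}{D^3}\,P(S),
\]
and a reserve for action $j$ on $S'$ whose addition to the list multiplies the volume of $\Theta_j$ by at most $1-1/e$.
\end{lemma}
\begin{proof}
Let $\theta$ be the centroid of $\Theta_j$. By Theorem \ref{thm:centroid}, $\theta_l\ge1/(k\sigma_l)$ for every $l$. All of the numbers $M_{jl}(a,B)$ are nonnegative, so
\begin{equation}\label{eq:drift}
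\sum_l\theta_lM_{jl}(a,B)\ge\frac HkP(a,B)\ge6P(a,B).
\end{equation}
For $x\in S$, let $c(x)$ be the smallest integer multiple of $\beta$ that is strictly larger than $P(x,B)/P(x)$. Then $\beta\le c(x)\le2$, the function $c$ takes at most $2D$ values, and
\begin{equation}\label{eq:cost}
\sum_{x\in S}a(x)P(x)c(x)\le P(a,B)+\beta P(a,Y)=2P(a,B).
\end{equation}
Let $\nu$ be the distribution on $S$ proportional to $a(x)P(x)c(x)$. Define $v(x)\in[-1,1]^{k-1}$ by
\[
v_l(x)=\frac{M_{jl}(x,B)}{c(x)P(x)}.
\]
Dividing \eqref{eq:drift} by \eqref{eq:cost} gives $\E_\nu\langle\theta,v\rangle\ge3$. We also have $\langle\theta,v\rangle\le\sum_l\theta_l\le1/\eps_0$ everywhere. Hence $\langle\theta,v\rangle\ge2$ with $\nu$-probability at least $\eps_0$.

Let $z(x)$ be $v(x)$ with each coordinate rounded down to a multiple of $\eps_0$. Rounding lowers the inner product with $\theta$ by at most $1$, and $z(x)$ takes at most $(3/\eps_0)^{k-1}$ values. So there are values $c$ and $z$ with $\langle\theta,z\rangle\ge1$ for which the set $S'=\{x\in S:c(x)=c,\ z(x)=z\}$ has
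\[
\nu(S')\ge\frac{\eps_0}{2D}\Bigl(\frac{\eps_0}3\Bigr)^{k-1}\ge\frac{(\eps_0/3)^k}{D}.
\]
On $S$, the product $a(x)c(x)$ lies in $[\beta_*/D,2]$. The density of $\nu$ with respect to $P(x)/P(S)$ is therefore at most $2D/\beta_*\le D^2$. This proves the bound on $P(S')$.

The pair $(\one_B/c,z)$ is a reserve on $S'$. Indeed $1/c\le1/\beta\le D$, and every $x\in S'$ satisfies $P(x,B)/c\le P(x)$ and $M_{jl}(x,B)/c=v_l(x)P(x)\ge z_lP(x)$. Adding this reserve removes from $\Theta_j$ every $\theta'$ with $\langle\theta',z\rangle>\langle\theta,z\rangle$. By Theorem \ref{thm:centroid}, this is at least a $1/e$ fraction of the volume.
\end{proof}

\begin{lemma}\label{lem:final}
In a final step, there is $b:Y\to[0,1]$ such that $(a,b)$ is $(\eps,\delta/2)$-agreeing and $P(a,b)\ge P(a,Y)/(2D^2)$.
\end{lemma}
\begin{proof}
Fix $l\ne j$. If $f_{jl}/\sigma_l$ were large, we would have $w_l\ge H\sigma_l$ on $B$, and the step would be a cutting step. So it is settled, and since $\hat\beta\le k\beta$,
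\begin{equation}\label{eq:settled}
\sum_xa(x)|d_l(x)|\le\frac{k^2\beta^2\sigma_l}{H}P(a,Y).
\end{equation}
Take $(\bar b,\bar z)$ from Lemma \ref{lem:dual} and set
\[
b'=\one_B+\kappa\beta\,\bar b,\qquad b=\frac{b'}{2D}.
\]
Then $b\le1$, and $P(a,b)\ge\beta P(a,Y)/(2D)\ge P(a,Y)/(2D^2)$. It remains to show that $(a,b')$ is $(\eps,\delta/2)$-agreeing.

The measure $a(x)b'(y)P(x,y)$ is the sum of two parts. The part coming from $\bar b$ has mass $\kappa\beta P(a,\bar b)\le\kappa\beta P(a,Y)=\kappa P(a,B)$, and we count all of it as disagreement. From the part coming from $\one_B$, we discard three sets of pairs $(x,y)$, each of mass at most $\kappa P(a,B)$:
\begin{enumerate}
\item Pairs with $|d_l(x)|>\kappa\beta\sigma_lP(x)/(2k)$ for some $l$. By \eqref{eq:settled} and Markov's inequality, the sum of $a(x)P(x)$ over these $x$ is at most
\[
k\cdot\frac{2k}{\kappa\beta}\cdot\frac{k^2\beta^2}{H}P(a,Y)=\kappa P(a,B).
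\]
\item Pairs with $P(x,B)<\kappa\beta P(x)$. Their mass is at most $\kappa\beta P(a,Y)=\kappa P(a,B)$.
\item Pairs with $w_l(y)>kH\sigma_l/\kappa$ for some $l$. Here we use Markov's inequality again: $w_l$ is nonnegative on $B$, and in a final step its average is less than $H\sigma_l$.
\end{enumerate}
In total we have given up mass at most $4\kappa P(a,B)\le(\delta/2)P(a,b')$.

Consider any remaining pair $(x,y)$. The human's posterior depends only on $a$ and $y$, so the human recommends $j$. For every $l\ne j$,
\begin{align*}
M_{jl}(x,b')&=M_{jl}(x,B)+\kappa\beta M_{jl}(x,\bar b)\\
&\ge d_l(x)+\kappa\beta P(x)\Bigl(\frac{\sigma_l}k-\eps_0\Bigr)\tag{as $w_l\ge0$ on $B$, and by Lemma \ref{lem:dual}}\\
&\ge\kappa\beta P(x)\Bigl(\frac{\sigma_l}{2k}-\eps_0\Bigr).\tag{as the first set was discarded}
\end{align*}
Since the second set was discarded, $P(x,b')\ge\kappa\beta P(x)$. So each of the model's margins for $j$ is at least $-\eps_0$, and the human's recommendation is within $\eps$ of optimal for the model.

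Now suppose that the model recommends some $l\ne j$. Then $M_{jl}(x,b')\le0$, and the last display forces $\sigma_l\le2k\eps_0$. Since the third set was discarded,
\[
w_l(y)\le\frac{kH\sigma_l}\kappa\le\frac{2k^2H\eps_0}\kappa=\eps.
\]
So the model's recommendation is also within $\eps$ of optimal for the human.
\end{proof}

Iterating these two lemmas gives the pair that we wanted. Define
\[
\mu=\beta_*\left(\frac{(\eps_0/3)^k}{D^3}\right)^{3k^2\ln(1/\eps_0)},
\]
and note that $\log(1/\mu)=O(\log^2(1/\eps))$ for fixed $k$ and $\delta$.

\begin{lemma}\label{lem:pair}
Every instance has an $(\eps,\delta/2)$-agreeing pair $(a,b)$ with values in $[0,1]$ such that
\[
P(a,Y)\ge\mu\qquad\text{and}\qquad P(a,b)\ge\frac{P(a,Y)}{2D^2}.
\]
\end{lemma}
\begin{proof}
Start with $S=\{x:P(x)>0\}$ and empty lists, and repeat the step described above. After each cutting step, replace $S$ by $S'$ and add the reserve from Lemma \ref{lem:cut} to its list. Earlier reserves remain valid.

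The volume of each $\Theta_j$ can fall by a factor of at most $\eps_0^{-(k-1)}$ in total. Since $-\ln(1-1/e)>1/3$, each action accounts for at most $3k\ln(1/\eps_0)$ cutting steps. So we reach a final step after at most $3k^2\ln(1/\eps_0)$ cutting steps. At that point $P(a,Y)\ge\beta_*P(S)\ge\mu$, and Lemma \ref{lem:final} supplies $b$.
\end{proof}

\subsection{The Protocol}

The construction so far involves no communication, since it depends only on the instance. We now turn it into a protocol.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first build a \emph{menu} of agreeing pairs for a given prior $P$. Let $\rho_1\equiv1$ on $X$. For $m=1,\dots,\lceil1/\mu\rceil$, stopping early if $P(\rho_m,Y)=0$, apply Lemma \ref{lem:pair} to the prior proportional to $\rho_m(x)P(x,y)$. Call the resulting pair $(a',b_m)$, and set
\[
a_m=\rho_ma',\qquad \rho_{m+1}=\rho_m-a_m.
\]
The pair $(a_m,b_m)$ under $P$ has the same margins and the same distribution as $(a',b_m)$ under the reweighted prior. So it is $(\eps,\delta/2)$-agreeing for $P$, and $P(a_m,b_m)\ge P(a_m,Y)/(2D^2)$. We have $\sum_ma_m\le1$ pointwise. Also $P(\rho_{m+1},Y)\le(1-\mu)P(\rho_m,Y)$, which gives $\sum_mP(a_m,Y)\ge1-1/e\ge1/2$.

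The protocol runs for at most $\lceil4D^2\ln(2/\delta)\rceil$ rounds. Each round proceeds as follows:
\begin{enumerate}
\item Both parties compute the menu for the distribution of $(x,y)$ given the transcript so far.
\item The model sends the index $m$ with probability $a_m(x)$, and a blank symbol with the remaining probability.
\item On receiving $m$, the human accepts with probability $b_m(y)$. A blank is always rejected. The protocol stops if the human accepts.
\end{enumerate}

Condition on any transcript at the start of a round, and let $P$ denote the current distribution. The human accepts with probability $\sum_mP(a_m,b_m)\ge1/(4D^2)$. So the probability that every round ends in rejection is at most $\delta/2$. If the human accepts $m$, the parties' posteriors are exactly those given by $(a_m,b_m)$, and they fail to $\eps$-agree with conditional probability at most $\delta/2$. The total failure probability is at most $\delta$. Each message of the model has at most $\lceil1/\mu\rceil+1$ possible values, so it takes $O(\log^2(1/\eps))$ bits.
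\end{proof}

\section{Separating Large and Settled Coordinates}\label{sec:separate}

We now prove Lemma \ref{lem:separate}. The proof analyzes a hypothetical monologue in which the model sends noisy bits, each chosen to move the human's estimate of some $f_i$ as often as possible.

For a fixed $y$, this estimate is a martingale. If it stays small for a long time, then it must almost stop moving, and we will conclude that the coordinate is settled. An estimate that becomes large may become small again, however, and different coordinates may be large at different times. We therefore look for two time scales such that every coordinate either was large within the shorter one or has stayed small throughout the longer one. Mixing a few recent states of the monologue then makes all coordinates of the first kind large at once.

We need one tool. If no message moves the human's estimate except on rare observations $y$, those observations could still contribute a great deal to the model's estimate. The next lemma removes all of them at once. For a matrix $G$ and a set $A\subseteq Y$, let
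\[
\|G\|_A=\max_{g\in[-1,1]^X}\sum_{y\in A}|G(g,y)|=\max_{h\in[-1,1]^A}\sum_{x}|G(x,h)|,
\]
where $h$ is extended by zero outside $A$. Both expressions equal the maximum of $G(g,h)$.

\begin{lemma}\label{lem:factor}
Let $p$ be a probability distribution on $Y$, let $A\subseteq Y$, and let $\gamma>0$. Suppose that for every $g\in[-1,1]^X$,
\[
p\bigl(\{y\in A:|G(g,y)|\ge\gamma p(y)\}\bigr)\le\eta.
\]
Then there is a set $E\subseteq A$ with $p(E)\le2\eta$ and $\|G\|_{A\setminus E}\le192\gamma$.
\end{lemma}

The proof is in Appendix \ref{app:factor}.

\subsection{The Monologue}

Fix $n$, $H$, $P$ and $f_1,\dots,f_n$ as in Lemma \ref{lem:separate}, and delete any $y$ of probability zero. Let $\Lambda=16n^2H$ and $N_0=1$. For $r=0,\dots,2n-1$, define
\[
K_r=1+n9^{N_r},\qquad \beta_r=\frac1{8(4N_r^2)^nK_r},\qquad \gamma_r=\frac{\beta_r^2}{384K_rH},\qquad N_{r+1}=\left\lceil\frac{20000\,n^3\Lambda^2}{\gamma_r^2}\right\rceil.
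\]
The sequence $N_r$ is increasing. Let $T=N_{2n}$.

Draw $(x,y)\sim P$. The monologue has steps $t=0,\dots,T-1$. Given the public history before step $t$, the distribution of $(x,y)$ will be $\alpha_t(x)P(x,y)$ for a positive function $\alpha_t$, starting from $\alpha_0\equiv1$. We write
\begin{gather*}
p_t(y)=P(\alpha_t,y),\qquad w_i^t(y)=\frac1{p_t(y)}\sum_x\alpha_t(x)P(x,y)f_i(x,y),\\
G_i^t(x,y)=\alpha_t(x)P(x,y)\bigl(f_i(x,y)-w_i^t(y)\bigr).
\end{gather*}
For $0\le r\le 2n$, the coordinates that have reached $\Lambda$ within the last $N_r$ times are
\[
J_r^t(y)=\bigl\{i:\ |w_i^s(y)|\ge\Lambda\text{ for some }s\ge0\text{ with }t-N_r<s\le t\bigr\}.
\]
For $0\le r<2n$ and $i\in[n]$, let $A_{r,i}^t=\{y:i\notin J_{r+1}^t(y)\}$ and
\begin{equation}\label{eq:eta}
\eta_{r,i}^t=\max_{g\in[-1,1]^X}\ p_t\bigl(\{y\in A_{r,i}^t:|G_i^t(g,y)|\ge\gamma_rp_t(y)\}\bigr).
\end{equation}
All of these objects are determined by the public history.

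At step $t$, one of the $2n^2$ pairs $(r,i)$ is chosen publicly and uniformly at random. Let $g_t$ attain the maximum in \eqref{eq:eta} for this pair. The model announces a sign $\zeta\in\{-1,1\}$, drawn with probability $(2+\zeta g_t(x))/4$. Then $\alpha_{t+1}$ is proportional to $\alpha_t(2+\zeta g_t)$, and so
\begin{equation}\label{eq:ratio}
\tfrac13\alpha_t\le\alpha_{t+1}\le3\alpha_t .
\end{equation}

\begin{lemma}\label{lem:quiet}
For every $0\le r<2n$ and $i\in[n]$, we have $\frac1T\sum_{t=0}^{T-1}\E[\eta_{r,i}^t]\le\frac1{8n}$.
\end{lemma}
\begin{proof}
Fix $r$ and $i$. For the observation $y$ that was drawn, write $W_t=w_i^t(y)$ and $\Delta_t=G_i^t(g_t,y)/p_t(y)$. Let $\mathcal F_t$ consist of $y$, the history before step $t$, and the pair chosen at step $t$. Both $W_t$ and $\Delta_t$ are determined by $\mathcal F_t$. Let $\bar g_t=\E[g_t(x)\mid\mathcal F_t]\in[-1,1]$. Given $\mathcal F_t$, the sign $\zeta$ has probability $(2+\zeta\bar g_t)/4$, and Bayes' rule gives
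\[
W_{t+1}-W_t=\frac{\zeta\Delta_t}{2+\zeta\bar g_t}.
\]
So $W_t$ is a martingale, and for either value of $\zeta$,
\begin{equation}\label{eq:increment}
|\Delta_t|/3\le|W_{t+1}-W_t|\le|\Delta_t|.
\end{equation}

Call step $t$ \emph{active} if $y\in A_{r,i}^t$ and $|\Delta_t|\ge\gamma_r$. Consider a block of steps $t_0\le t<t_1$ with $t_1-t_0\le N_{r+1}$. Let $\tau$ be the first $t$ in the block with $|W_t|\ge\Lambda$ or $|\Delta_t|\ge6\Lambda$, and let $\tau=t_1$ if there is none. This is a stopping time.

If $\tau<t_1$, then \eqref{eq:increment} shows that $|W_\tau|\ge\Lambda$ or $|W_{\tau+1}|\ge\Lambda$. In either case $y\notin A_{r,i}^t$ for all $t>\tau$ in the block, so no step of the block after $\tau$ is active.

Before $\tau$, the values have magnitude less than $\Lambda$ and the increments have magnitude less than $6\Lambda$. Hence $|W_\tau-W_{t_0}|\le8\Lambda$. Martingale increments are orthogonal, so
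\[
\E\sum_{t_0\le t<\tau}(W_{t+1}-W_t)^2=\E(W_\tau-W_{t_0})^2\le64\Lambda^2.
\]
Each active step before $\tau$ contributes at least $\gamma_r^2/9$ to this sum. Counting step $\tau$ as well, the expected number of active steps in the block is at most $576\Lambda^2/\gamma_r^2+1\le577\Lambda^2/\gamma_r^2$.

The $T$ steps can be divided into at most $2T/N_{r+1}$ such blocks. Given the public history before step $t$, the observation $y$ has distribution $p_t$, and our pair $(r,i)$ is chosen with probability $1/(2n^2)$. So step $t$ is active with probability at least $\E[\eta_{r,i}^t]/(2n^2)$. Therefore
\[
\frac1T\sum_{t=0}^{T-1}\E[\eta_{r,i}^t]\le2n^2\cdot\frac2{N_{r+1}}\cdot\frac{577\Lambda^2}{\gamma_r^2}\le\frac1{8n}.\qedhere
\]
\end{proof}

\subsection{Mixing Recent States}

\begin{proof}[Proof of Lemma \ref{lem:separate}]
\textbf{Choosing a time and a scale.} For each history and each $t$, $r$ and $i$, Lemma \ref{lem:factor} gives a set $E_{r,i}^t$ with
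\begin{equation}\label{eq:exception}
p_t(E_{r,i}^t)\le2\eta_{r,i}^t,\qquad \|G_i^t\|_{A_{r,i}^t\setminus E_{r,i}^t}\le192\gamma_r.
\end{equation}
Choose $t\in\{0,\dots,T-1\}$ and $r\in\{0,\dots,2n-1\}$ uniformly and independently of everything else. Call $y$ \emph{good} if $J_r^t(y)=J_{r+1}^t(y)$ and $y\notin\bigcup_iE_{r,i}^t$.

The sets $J_0^t(y)\subseteq\dots\subseteq J_{2n}^t(y)$ are subsets of $[n]$, so at most $n$ of these $2n$ inclusions are strict. The first requirement therefore fails with probability at most $1/2$. By Lemma \ref{lem:quiet} and \eqref{eq:exception}, the second fails with probability at most $n\cdot2/(8n)=1/4$. So we can fix $t$, $r$ and a history before step $t$ for which the good observations have $p_t$-mass at least $1/4$. Write $N=N_r$ and $K=K_r$.

\textbf{Choosing a class of observations.} For each good $y$ and each $i\in J_r^t(y)$, choose a time $s_i\in(t-N,t]$ with $|w_i^{s_i}(y)|\ge\Lambda$, and let $m_i$ be the integer with
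\begin{equation}\label{eq:match}
p_t(y)\le3^{m_i}p_{s_i}(y)<3p_t(y).
\end{equation}
By \eqref{eq:ratio}, $|m_i|\le N$. The set $J_r^t(y)$ and the pairs $(s_i,m_i)$ together take at most $(1+N(2N+1))^n\le(4N^2)^n$ values. So there is a set $B_0$ of good observations that share the same set $J$ and the same pairs $(s_i,m_i)_{i\in J}$, with
\[
p_t(B_0)\ge\frac1{4(4N^2)^n}=2K\beta_r.
\]

\textbf{The large coordinates.} Let $(\xi_i)_{i\in J}$ be independent and uniform on $[0,1]$, and define
\[
a=\alpha_t+\sum_{i\in J}\xi_i3^{m_i}\alpha_{s_i}.
\]
We will normalize $a$ at the end. By \eqref{eq:ratio},
\begin{equation}\label{eq:sandwich}
\alpha_t\le a\le K\alpha_t,\qquad\text{and so}\qquad 1\le P(a,Y)\le K.
\end{equation}
Fix $y\in B_0$. By \eqref{eq:match}, $P(a,y)\le(1+3n)p_t(y)\le4np_t(y)$. For $i\in J$, the quantity
\[
P(a,y)w_i(y)=\sum_xa(x)P(x,y)f_i(x,y)
\]
is an affine function of $\xi_i$. Its slope is $3^{m_i}p_{s_i}(y)w_i^{s_i}(y)$, which has magnitude at least $\Lambda p_t(y)$. Whatever the other coefficients are, its absolute value is therefore less than $\Lambda p_t(y)/(4n)$ with probability at most $1/(2n)$. By a union bound, with probability at least $1/2$,
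\[
|w_i(y)|\ge\frac\Lambda{16n^2}=H\qquad\text{for all }i\in J.
\]
Fix coefficients for which this holds on a set $\hat B\subseteq B_0$ with $p_t(\hat B)\ge p_t(B_0)/2\ge K\beta_r$. Every $i\in J$ is now large. With $\hat\beta=\beta_r$, \eqref{eq:sandwich} gives $P(a,\hat B)\ge\hat\beta P(a,Y)$.

\textbf{The settled coordinates.} Fix $i\notin J$. Every $y\in\hat B$ is good, so $i\notin J_{r+1}^t(y)$ and $y\in A_{r,i}^t\setminus E_{r,i}^t$. By \eqref{eq:exception}, $\|G_i^t\|_{\hat B}\le192\gamma_r$. We use this bound in both of its forms. For $B\subseteq\hat B$, testing against $h=\one_B$ and using $a\le K\alpha_t$ gives
\[
\sum_xa(x)\Bigl|\sum_{y\in B}P(x,y)\bigl(f_i(x,y)-w_i^t(y)\bigr)\Bigr|\le K\sum_x|G_i^t(x,B)|\le192K\gamma_r.
\]
Testing against $g=a/(K\alpha_t)\in[0,1]^X$ gives
\[
\sum_{y\in B}P(a,y)\,|w_i(y)-w_i^t(y)|=K\sum_{y\in B}|G_i^t(g,y)|\le192K\gamma_r.
\]
By the triangle inequality,
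\[
\sum_xa(x)\Bigl|\sum_{y\in B}P(x,y)\bigl(f_i(x,y)-w_i(y)\bigr)\Bigr|\le384K\gamma_r=\frac{\hat\beta^2}H\le\frac{\hat\beta^2}HP(a,Y).
\]
So $i$ is settled.

Finally, dividing $a$ by its maximum preserves all of these conclusions. By \eqref{eq:ratio} and \eqref{eq:sandwich}, the result takes values in $[9^{-T}/K,1]$. We may therefore take
\[
\beta_*=\min_{0\le r<2n}\min\{\beta_r,\ 9^{-T}/K_r\},
\]
which depends only on $n$ and $H$.
\end{proof}

\begin{remark}
Each $N_{r+1}$ is exponential in $N_r$, and there are $2n=2k(k-1)$ scales in our application. So the constant in Theorem \ref{thm:main} is at most a tower of exponentials of height $O(k^2)$ with $k/\delta$ at the top.
\end{remark}

\section{Agreement when Exchanging Best Responses}

For comparison, consider the protocol in which the parties take turns announcing their current recommendations, starting with the model. The following example shows that the dependence on $\eps$ in the bound of \cite{cggr} is tight for this protocol. It is a chain of overlapping information sets, of the kind used in \cite{gp,rubinstein}.

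\begin{theorem}\label{thm:slow}
For every $\eps\le1/10$ there is an instance with two actions on which, with probability greater than $1/2$, parties who exchange recommendations do not $\eps$-agree at any point during the first $1/(5\eps)-1$ messages.
\end{theorem}
\begin{proof}
The state $s\in\{1,\dots,m\}$, where $m=\lceil2/\eps\rceil$, has probability proportional to $(1-2\eps)^s$. Action $1$ is correct in odd states and action $2$ is correct in even states. The correct action has utility $1$ and the other has utility $0$. The model observes $\lfloor s/2\rfloor$ and the human observes $\lceil s/2\rceil$. A party who considers exactly the states $s$ and $s+1$ possible prefers the action that is correct in $s$, by a margin of $\eps/(1-\eps)>\eps$. So initially the human always recommends $1$, and the model recommends $2$ except in state $1$.

We claim that if $s>t$, then the first $t$ messages reveal exactly that $s>t$. Assume this for $t$. The next speaker then knows whether the state is $t+1$. In that state, and only in that state, they depart from their usual recommendation ($2$ for the model and $1$ for the human). This proves the claim for $t+1$.

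If $s\ge t+2$, the first $t$ messages have thus taught neither party anything. They recommend different actions, each by a margin greater than $\eps$. For $t+1\le1/(5\eps)$, this event has probability at least
\[
(1-2\eps)^{t+1}-(1-2\eps)^m\ge1-\tfrac25-e^{-4}>\tfrac12.\qedhere
\]
\end{proof}

\section{Discussion and Conclusion}

The usual proof of a quantitative agreement theorem charges each round of disagreement to a gain in accuracy or utility. A disagreement of size $\eps$ may yield only a gain polynomial in $\eps$, so this argument gives bounds polynomial in $1/\eps$. For decisions among a fixed set of actions, we have shown that this cost can be avoided. Our measure of progress is the volume of a polytope, and each step reduces it by a constant factor however small the disagreement is.

Several questions remain. We do not know the optimal dependence on $\eps$ for general $k$, and we have no reason to think that our dependence on $k$ and $\delta$ is necessary. Because of the dependence on $k$, our theorem does not settle Aaronson's question for real valued estimates, where the number of relevant actions grows as $\eps$ shrinks. Finally, our protocol needs a known prior and exact Bayesian updating. Can a protocol of polylogarithmic length be learned from samples, or followed by parties who are only calibrated?

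\appendix
\section{Additional Material from Section \ref{sec:separate}}\label{app:factor}

We begin with a standard consequence of Khintchine's inequality.

\begin{lemma}\label{lem:cotype}
If $E_1,\dots,E_m$ are disjoint subsets of $A$, then $\sum_s\|G\|_{E_s}^2\le3\|G\|_A^2$.
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_m$ be independent uniform signs. Any sum $Z=\sum_s\xi_sv_s$ satisfies $\E Z^4\le3(\E Z^2)^2$. H\"older's inequality gives $\E Z^2\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}$, and so $\E|Z|\ge(\sum_sv_s^2)^{1/2}/\sqrt3$.

Choose $h_s\in[-1,1]^{E_s}$ with $\sum_x|G(x,h_s)|=\|G\|_{E_s}$. The supports are disjoint, so $\sum_s\xi_sh_s\in[-1,1]^A$. Therefore
\[
\|G\|_A\ge\sum_x\E\Bigl|\sum_s\xi_sG(x,h_s)\Bigr|\ge\frac1{\sqrt3}\sum_x\Bigl(\sum_sG(x,h_s)^2\Bigr)^{1/2}\ge\frac1{\sqrt3}\Bigl(\sum_s\|G\|_{E_s}^2\Bigr)^{1/2}.
\]
The last step is the triangle inequality in $\R^m$, applied to the vectors $(|G(x,h_s)|)_{s\in[m]}$.
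\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:factor}]
Let $A_0=A$ and write $c_s=\|G\|_{A_s}$. As long as $c_s>192\gamma$, choose $g_s\in[-1,1]^X$ with $\sum_{y\in A_s}|G(g_s,y)|=c_s$, and set
\[
E_s=\{y\in A_s:|G(g_s,y)|\ge c_sp(y)/2\},\qquad A_{s+1}=A_s\setminus E_s.
\]
The observations in $A_s\setminus E_s$ contribute at most $c_s/2$ to the sum, so $\|G\|_{E_s}\ge c_s/2$. In particular $E_s$ is nonempty, and the process stops after some number $m$ of steps. Let $E=\bigcup_{s<m}E_s$. Then $\|G\|_{A\setminus E}\le192\gamma$, and it remains to bound $p(E)$.

The sequence $c_s$ is nonincreasing, and $c_{s+48}\le c_s/2$ whenever $s+48<m$. Otherwise $E_s,\dots,E_{s+47}$ would be $48$ disjoint subsets of $A_s$, each with norm greater than $c_s/4$, contradicting Lemma \ref{lem:cotype}. Counting backward from $c_{m-1}>192\gamma$, we obtain
\[
\sum_{s<m}\frac1{c_s}\le\frac{48\,(1+\frac12+\frac14+\cdots)}{192\gamma}=\frac1{2\gamma}.
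\]
So for independent uniform signs $\xi_s$, the function
\[
g=\sum_{s<m}\xi_s\frac{2\gamma}{c_s}g_s
\]
always lies in $[-1,1]^X$. For $y\in E_s$, the $s$th term of $G(g,y)$ has magnitude at least $\gamma p(y)$. Whatever the other signs are, at least one value of $\xi_s$ therefore gives $|G(g,y)|\ge\gamma p(y)$. Averaging the hypothesis over the signs gives $p(E)/2\le\eta$.
\end{proof}

\end{document}
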